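# Dimension-Free Prediction of Selective Dynamical Systems with Sector-Bounded Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction against selective dynamical systems, in which each of $q$ input tokens chooses its own transition matrix. The states are bounded and have arbitrary dimension. The transitions have sector angle $\beta$ and memory $W$, and they need not commute. For adversarial inputs, we give a polynomial-time algorithm with average regret $O(W\,T^{-c/(k^\star\log q)})$, where $k^\star=\beta W+\sqrt W$. No algorithm can improve this exponent by more than a constant factor, provided $q$ exceeds a universal constant and either $q\ge W^{0.01}$ or $\beta\ge W^{-1/2}$. With no bound on memory or output dimension, and $q\ge3$, sublinear regret is possible exactly when $\beta=0$. In that case no polynomial rate is possible for $q\ge19$, but the rate $T^{-\Omega(1/\log\log T)}$ is attainable if every token recurs within a bounded time.

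## 1 Introduction

Spectral filtering predicts a linear dynamical system at a cost that does not depend on its hidden dimension [2]. Hazan and Marsden [1] extended the method to spectra in the sector
$$\mathbb C_\beta=\{z:|z|\le1,\ |\arg z|\le\beta\}.$$
They bounded its cost over a window of length $W$ in terms of the Shannon number $\beta W/\pi$. Their motivating applications were structured state space models and driven quantum systems.

In both applications the transition matrix usually depends on the input. A token sets the gates of Mamba [5] or DeltaNet [6], and a control setting chooses a Hamiltonian. The output is then nonlinear in the inputs, and the transitions need not share an eigenbasis. We ask whether the sector still governs dimension-free learning, and what replaces the Shannon number.

### 1.1 Problem Setup

A *selective system* over the alphabet $[q]$, $q\ge2$, has the form
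$$x_0=0,\qquad x_t=A(u_t)x_{t-1}+B(u_t),\qquad f_t=Cx_t .$$
The state and output are complex vectors of arbitrary finite dimensions. Fix $\beta\in[0,\pi]$ and $W\in[2,\infty]$, and put $r=1-1/W$. The class $\mathcal S(\beta,W)$ consists of the systems with $\|C\|\le1$, with $\|x_t\|\le1$ on every input sequence, and with
$$A(a)=r\,e^{iH(a)}P(a),\qquad H(a)=H(a)^\dagger,\quad\|H(a)\|\le\beta,\quad 0\preceq P(a)\preceq I. \tag{1}$$
The state bound is automatic if $\|B(a)\|\le1/W$.

Every normal matrix with spectrum in $r\mathbb C_\beta$ satisfies (1), as do many non-normal matrices. Diagonal gates in $[0,1]$ have $\beta=0$. So do delta-rule transitions $I-bvv^\dagger$ with $b\in[0,1]$ and $\|v\|=1$. One step of quantum evolution, acting on density matrices, has angle at most the spectral width of its Hamiltonian.

In round $t$ the learner sees $u_t$, predicts $\hat y_t$, and receives an arbitrary label with $\|y_t\|\le1$. Its average regret against a system $S$ is
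$$\mathrm{Reg}_T(S)=\frac1T\sum_{t=1}^T\Big(\|\hat y_t-y_t\|^2-\|f_t-y_t\|^2\Big).$$
We write $\mathcal R_T(\beta,W,q)$ for the minimax expected value of this quantity. The worst case is over inputs, labels, systems in $\mathcal S(\beta,W)$, and both dimensions. Throughout, $c$, $c_i$ and the constants in $O,\Omega,\Theta$ are universal.

### 1.2 Main Results

Let $k^\star=\beta W+\sqrt W$. Suppose that $q$ exceeds a universal constant, and that $q\ge W^{0.01}$ or $\beta\ge W^{-1/2}$. Our main result, Corollary 5.2, states that as $T\to\infty$,
$$\mathcal R_T(\beta,W,q)=T^{-\Theta\left(1/(k^\star\log q)\right)}.$$
Our results have three main consequences.

1. **The Shannon number moves into the exponent.** For every alphabet, $(W/\epsilon)^{O(k^\star\log q)}$ rounds suffice for average regret $\epsilon\le1/2$. The matching lower bound already holds for noiseless scalar outputs.

2. **Real spectra cost $\sqrt W$.** For time-invariant systems they cost only logarithmic factors. The difference comes from the quantum Zeno effect. A sequence of $M$ projections can turn a vector through a right angle while losing an $O(1/M)$ fraction of its norm. Fading memory costs a further $M/W$, so about $\sqrt W$ turns are affordable.

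3. **Unbounded memory is learnable at angle zero.** On adversarial inputs we obtain the rate $(\log_qT)^{-2/3}$, up to a lower-order factor. This is optimal for vector outputs when $q\ge\log^3T$ and $q$ exceeds a universal constant. If every token recurs within a bounded time, the rate becomes almost polynomial. No independence assumption is needed.

| Dynamics | Memory | Angle | Upper bound on average regret | Method |
|---|---|---|---|---|
| Time-invariant, noiseless | $W$ | $\beta$ | $\tilde O(\beta W/T)$ | [1] |
| Time-invariant, noiseless | $\infty$ | $\pi-\delta$ | $\tilde O(\delta^{-4}/T)$ | [3] |
| Selective | $W$ | $\pi$ | $W\,T^{-c/(W\log q)}$ | Lookup table |
| Selective | $W$ | $\beta$ | $W\,T^{-c/((\beta W+\sqrt W)\log q)}$ | **Theorem 5.1** |
| Selective | $\infty$ | $\beta$ | $(\beta+\log\Lambda/\Lambda)^{2/3}$, $\Lambda=\log_qT$ | **Theorem 5.3** |
| Selective, $m$-recurrent inputs | $\infty$ | $0$ | $m^3T^{-c/(m^3\log(q\log T))}$ | **Theorem 5.4** |

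*Table 1. The first two rows use the models and normalizations of the cited papers.*

## 2 Related Work

**Spectral filtering.** The closest work is [1], whose sector condition we adopt. Marsden and Hazan [3] later obtained polylogarithmic cumulative error for noiseless systems with any fixed angle below $\pi$. Ran-Milo, Assos and Hazan [4] combine spectral filters with an autoregressive correction. These results concern a single transition matrix.

**Switched, bilinear and selective systems.** Finite-sample identification has been studied under random inputs and stability assumptions [7, 8]. Cirone et al. [9] describe selective models through path signatures, and [10] studies their feature ranks and distribution-dependent risk. Grazzi et al. [11] show that the eigenvalue range limits state tracking at finite precision. We know of no earlier dimension-free characterization of adversarial regret in terms of $\beta$ and $W$.

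**Polynomial approximation.** Our basic features are the discounted subsequence counts of string kernels [12], a discrete form of signatures. The new point is the order at which they can be truncated. We use the low-error approximation of OR from [13]. Isolating a coefficient with such a polynomial is a device familiar from Littlewood-type problems [14]. Theorem 5.4 uses Taylor truncation after a conformal map, as in Barvinok's interpolation method [15].

**Products of projections.** Steering a vector by projections is classical [16]. Our economical version folds an interval repeatedly, in the spirit of Ben-Tal and Nemirovski [17]. The multiscale simulation in Appendix A.4 adapts an idea of Paszkiewicz, developed with Kopecká and Müller [18, 19].

## 3 Spectral Geometry of Selective Dynamics

For a word $v=v_1\cdots v_\tau$, let
$$A_v=e^{iH(v_\tau)}P(v_\tau)\cdots e^{iH(v_1)}P(v_1)$$
be the undamped transition product. Let $\binom vw$ count the occurrences of the word $w$ as a subsequence of $v$, with $\binom v\emptyset=1$.

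### 3.1 Effective Order and Information Cutoff

**Definition 3.1 (Effective Order).** The effective order at angle $\beta$ and finite memory $W$ is $k^\star=\beta W+\sqrt W$.

**Theorem 3.2 (Information Cutoff).** *For every $n\ge1$ and $\delta\in(0,1/2]$ there is an integer*
$$k=O\Big(\beta n+\sqrt{n\log(n/\delta)}+\log(1/\delta)\Big)$$
*with the following property. For any matrices $H(a),P(a)$ as in (1), there are matrices $M_w$ with $\|M_w\|\le200^k$ such that*
$$\Big\|A_v-\sum_{|w|\le k}\binom vwM_w\Big\|\le\delta\qquad\text{for every word }v\text{ of length at most }n .$$

Thus a long noncommutative product is nearly a linear function of the counts of short subsequences.

*Proof sketch.* We deform each factor to $e^{i\mu H}(P+z(I-P))$. It equals the true factor at $(z,\mu)=(0,1)$ and the identity at $(1,0)$. In $z$, the product is a polynomial that is bounded on the unit disk, so about $\sqrt n$ derivatives at $1$ approximately determine its value at $0$. In $\mu$, it has exponential type at most $\beta n$. Derivatives of total order $k$ at $(1,0)$ involve only subsequences of length at most $k$. Appendix C gives the details. ∎

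## 4 Algorithm: Selective Filtering

### 4.1 Universal Feature Construction

Fix a finite memory $W$, an accuracy $\epsilon\le1/2$, and an order $k$. Set
$$r=1-1/W,\qquad n=\lceil W\log(2W/\epsilon)\rceil ,\qquad\text{so that}\qquad\sum_{\tau>n}r^\tau\le\epsilon/2. \tag{2}$$
Let $\phi_1,\dots,\phi_J:\{0,\dots,n\}\to[0,1]$ be filters. For $0\le l\le k$, tokens $a_0,\dots,a_l$ and indices $j_0,\dots,j_l$, define
$$h_t[a,j]=\sum_{\max(1,t-n)\le s_0<\dots<s_l\le t}r^{t-s_0}\prod_{i=0}^l\mathbf 1[u_{s_i}=a_i]\,\phi_{j_i}(s_{i+1}-s_i-1), \tag{3}$$
where $s_{l+1}=t+1$. There are $N\le2(qJ)^{k+1}$ features, and dynamic programming computes them in $O(Nn^2)$ operations. Except in Theorem 5.4, we use the single filter $\phi\equiv1$.

### 4.2 Learning from the Features

We apply the Vovk–Azoury–Warmuth (VAW) forecaster [20, 21]. For unbounded memory we add step functions, which let it track a slowly moving remainder.

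> **Algorithm 1: Selective Filtering**
>
> **Input:** horizon $T$, parameters $W,\epsilon,k$, filters $\phi_j$, tracking rate $\eta\in[0,1]$.
>
> For $t=1,\dots,T$:
> 1. **Filter:** observe $u_t$ and form $g_t=\big(200^kh_t,\ (\eta\,\mathbf 1[j\le t])_{j=1}^T\big)$.
> 2. **Predict:** $\hat y_t=\big(\sum_{s<t}y_sg_s^\top\big)\big(I+\sum_{s\le t}g_sg_s^\top\big)^{-1}g_t$.
> 3. **Update:** observe $y_t$ and update the sums.

Appendix B specifies the parameters. When $T$ is too small for a nontrivial guarantee, the algorithm predicts zero, which has average regret at most $1$. Its running time is always polynomial in $T$ and the output dimension. A token-dependent readout $C(u_t)$ can be handled with one forecaster per token, at a cost of at most a factor $q$ in the upper bounds.

## 5 Performance Guarantees

Let $q_0$ be a sufficiently large universal constant.

**Theorem 5.1 (Finite Memory).** *Let $2\le W<\infty$ and $T\ge2$.*

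*(a) For every $q\ge2$, all inputs and labels, and all $S\in\mathcal S(\beta,W)$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(S)=O\big(W\,T^{-c/(k^\star\log q)}\big).$$

*(b) Let $q\ge q_0$. Put $k_\circ=\beta W+\sqrt W/(1+\log_qW)^3$ if $q\ge\log^2W$, and $k_\circ=1+\beta W$ otherwise. Then*
$$\mathcal R_T(\beta,W,q)=\Omega\Big(\frac{T^{-O(1/(k_\circ\log q))}}{W\log T}\Big).$$
*This holds even for scalar outputs and noiseless labels $y_t=f_t$.*

Under either hypothesis of the next statement, $k_\circ=\Theta(k^\star)$.

**Corollary 5.2 (Minimax Exponent).** *Let $q\ge q_0$ and $W<\infty$. Suppose $q\ge W^{0.01}$ or $\beta\ge W^{-1/2}$. Then the lower and upper limits of $\log(1/\mathcal R_T)/\log T$ are both*
$$\Theta\Big(\frac1{(\beta W+\sqrt W)\log q}\Big).$$

For every $q\ge\max(q_0,\log^2W)$, Theorem 5.1 still determines the exponent within a factor $O(\log^3W)$.

**Theorem 5.3 (Unbounded Memory).** *Let $\Lambda=\log_qT\ge2$.*

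*(a) For all inputs and labels and all $S\in\mathcal S(\beta,\infty)$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(S)=O\big((\beta+\log\Lambda/\Lambda)^{2/3}\big).$$

*(b) If $q\ge\max(q_0,\log^3T)$, then $\mathcal R_T(\beta,\infty,q)=\Omega\big((\beta+1/\Lambda)^{2/3}\big)$.*

*(c) For fixed $q\ge3$, we have $\mathcal R_T(\beta,\infty,q)\to0$ if and only if $\beta=0$.*

*(d) If $q\ge19$, then $\mathcal R_T(0,\infty,q)\ge\exp\big(-O((\log\log T)^2)\big)$, even for noiseless scalar outputs.*

The lower bounds in (b) and (c) use output dimension that grows with $T$.

Call an input process, adapted to a filtration $(\mathcal F_t)$, *$m$-recurrent* if for every time $s$ and token $a$,
$$\Pr\big(a\in\{u_{s+1},\dots,u_{s+m}\}\mid\mathcal F_s\big)\ge1/2 .$$
A deterministic sequence qualifies if each window of length $m$ contains every token. So does an adaptive adversary that must give each token conditional probability at least $1/m$. Every irreducible finite-state hidden Markov source that emits all tokens qualifies for some $m$.

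**Theorem 5.4 (Recurrent Inputs).** *Let $T\ge3$. Given $m$, Algorithm 1 with $O(\log^3T)$ filters satisfies*
$$\mathbb E\,\mathrm{Reg}_T(S)=O\big(m^3\,T^{-c/(m^3\log(q\log T))}\big)$$
*for every fixed $S\in\mathcal S(0,\infty)$, every $m$-recurrent input process, and arbitrary labels in the unit ball.*

By Theorem 5.3(d), such a rate is impossible for unrestricted inputs when $q\ge19$. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## 6 Conclusion

The sector angle continues to govern dimension-free prediction when inputs select the dynamics. Oscillation contributes $\beta W$ to the effective order, and dissipation contributes $\sqrt W$. At angle zero, recurrent inputs remove the dependence on memory altogether.

Three questions remain open. We have not determined the dissipative term for alphabets smaller than $\log^2W$. We do not know whether the $\log\log T$ in Theorem 5.4 is necessary. Continuous inputs also lie outside our model.

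## A Lower Bounds for Learning a Selective System

### A.1 From Hops to Regret

A *hop* consists of a family $\mathcal G$ of normal matrices with spectra in $\mathbb C_\beta$, closed under adjoints, two orthonormal vectors $e,e'$, and a product $G$ of $\ell$ members of $\mathcal G$ such that
$$Ge=\alpha e',\qquad G^\dagger e'=\alpha e,\qquad\alpha>0 .$$
Its *cost* is $\gamma=-\log(\alpha r^\ell)$. Any product $G_0$ of real positive semidefinite contractions with $\alpha=\langle G_0e,e'\rangle>0$ gives a hop: precede it by the projection onto $e$ and follow it by the projection onto $e'$.

**Lemma A.1.** *Given a hop and an integer $b\ge2$ with $2b|\mathcal G|+3\le q$, let $K=\lceil\log_bT\rceil$. Then $\mathcal R_T=\Omega(e^{-4K\gamma}/(K\ell))$, even for noiseless scalar outputs.*

*Proof.* A random sign in the first output gives $\mathcal R_T\ge1/T$. We may therefore assume $T\ge2K\ell+3$.

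Take orthonormal vectors $e_w$ for the words $w$ of length at most $K$ over $[b]$, and one more vector $e_{\rm out}$. Attach a copy of the hop space to each tree edge $(w,wa)$. In that copy, identify $e,e'$ with $e_w,e_{wa}$, and use new dimensions for the rest.

Fix a letter $a$ and a parity of $|w|$. The corresponding edges are vertex-disjoint, so their copies are orthogonal. For each $X\in\mathcal G$, introduce a token that acts as $rX$ on all these copies and as zero elsewhere. Add three further tokens:

- *start* has $A=0$ and $B=e_\emptyset$;
- *test* acts as $r$ times the projection onto $\operatorname{span}\{e_w:|w|=K,\ \sigma(w)=1\}$, where the $\sigma(w)$ are independent fair bits;
- *read* acts as $r$ times the projection onto the line through $e_\emptyset+e_{\rm out}$.

All tokens other than *start* have $B=0$, and unused tokens have $A=0$. Let $C=e_{\rm out}^\dagger$. This system belongs to $\mathcal S(\beta,W)$.

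The episode for a leaf $w$ consists of *start*, the $K$ hops down to $w$, *test*, the $K$ adjoint hops back to the root, and *read*. All its outputs vanish except the last, which is $\frac12r^2e^{-2K\gamma}\sigma(w)$.

Play $\lfloor T/(2K\ell+3)\rfloor$ episodes with distinct leaves. Each bit $\sigma(w)$ is independent of all earlier observations. Since $r\ge1/2$, each episode costs any learner at least $e^{-4K\gamma}/256$ in expectation. The system itself has zero loss. ∎

### A.2 Steering with Few Projections

Direct Zeno steering needs a separate token for every intermediate angle. The next lemma needs only logarithmically many when $b=2$.

**Lemma A.2 (Folded Steering).** *Let $b,L\ge2$ and $1\le M\le b^{L-1}$ be integers. In $\mathbb R^{L+1}$ there are at most $5Lb$ linear hyperplanes, orthonormal vectors $e,e'$, and a product $G_0$ of $12L^5M$ orthogonal projections onto these hyperplanes, such that*
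$$\langle G_0e,e'\rangle\ge1-12L/M .$$

*Proof.* For $s\in[-1,1]\cap b^{1-L}\mathbb Z$, define $v(s)\in\mathbb R^{L+1}$ by
$$v_0=1,\qquad v_1=s,\qquad v_l=\operatorname{dist}(s,b^{2-l}\mathbb Z)\quad(2\le l\le L).$$
Coordinate $L+1$ of any vector is taken to be zero. For $v(s)$ this agrees with the displayed formula.

**The hyperplanes.** Write $v_l=\pm(s-g_l)$, where $g_1=0$ and, for $l\ge2$, $g_l$ is a nearest point of $b^{2-l}\mathbb Z$. For each $1\le l\le L$, a suitable sign gives $v_l\pm v_{l+1}=c_l$, where $c_l=\pm(g_{l+1}-g_l)$. Here $|c_l|\le1$, and $c_l=jb^{1-l}$ for an integer $|j|\le b$. Thus $v(s)$ lies on the $L$ hyperplanes
$$x_l\pm x_{l+1}=c_lx_0,\qquad1\le l\le L. \tag{4}$$
As $s$ varies, at most $2L(2b+1)\le5Lb$ hyperplanes occur.

**Convergence to a line.** A sweep through the $L$ projections in (4) fixes $v(s)$ and preserves its orthogonal complement. Let $x\perp v(s)$, and let $\Delta$ be the decrease in squared norm during one sweep from $x$. The squared step lengths sum to $\Delta$. Hence $x$ is within $\sqrt{L\Delta}$ of each hyperplane, and each residual in (4) is at most $\sqrt{3L\Delta}$.

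The vector $y=x-x_0v(s)$ has the same residuals and has $y_0=0$. Back substitution gives $|y_l|\le L\sqrt{3L\Delta}$, so
$$\|x\|^2\le\|y\|^2\le3L^4\Delta .$$
Therefore $6L^4$ sweeps have norm at most $1/2$ on $v(s)^\perp$.

**Steering.** For $j=-M,\dots,M$, let $s_j$ be $j/M$ rounded down to $b^{1-L}\mathbb Z$, and put $\hat v_j=v(s_j)/\|v(s_j)\|$. Consecutive $s_j$ differ by at most $2/M$, and $\|v(s)\|\ge1$. Hence $\|\hat v_j-\hat v_{j-1}\|\le\theta:=2\sqrt L/M$. The endpoints $e=\hat v_{-M}$ and $e'=\hat v_M$ are orthogonal, because $v(\pm1)=(1,\pm1,0,\dots,0)$.

Starting from $e$, perform $6L^4$ sweeps for each $j>-M$. Write the state after stage $j$ as $\alpha_j\hat v_j+\rho_j$ with $\rho_j\perp\hat v_j$. Then $\|\rho_j\|\le(\|\rho_{j-1}\|+\theta)/2$, so $\|\rho_j\|\le\theta$. Also
$$\alpha_j=\alpha_{j-1}\langle\hat v_{j-1},\hat v_j\rangle+\langle\rho_{j-1},\hat v_j-\hat v_{j-1}\rangle\ge\alpha_{j-1}-\tfrac32\theta^2 .$$
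Summing over the $2M$ stages proves the lemma. ∎

### A.3 Proof of Theorem 5.1(b)

Put $b=\lfloor q^{1/8}\rfloor$ and $L=1+\lceil\log_bW\rceil=O(1+\log_qW)$. We use $-\log r\le2/W$ and compare three hops.

1. Project successively onto the lines through $e$, $e+e'$ and $e'$. This hop has $\ell=3$ and $\gamma\le\log16$.

2. If $\beta W\ge1$, take $\ell=\lceil\pi/(2\beta)\rceil\le5/\beta$ rotations by $\pi/(2\ell)$. Then $|\mathcal G|=2$ and $\gamma\le10/(\beta W)$.

3. If $q\ge\log^2W$ and $\sqrt W\ge24L^3$, apply Lemma A.2 with $M=\lceil\sqrt W/L^2\rceil$. Then $\alpha\ge1-12L^3/\sqrt W\ge1/2$ and $\ell=O(L^3\sqrt W)$, so $\gamma=O(L^3/\sqrt W)$. The required number of tokens is $2b(5Lb+2)+3=O(q^{3/4})\le q$.

Each available hop has $\ell=O(W)$ and $\gamma=O(1)$, and the cheapest has $\gamma=O(1/k_\circ)$. Since $e^{-4K\gamma}\ge e^{-4\gamma}T^{-4\gamma/\log b}$, Lemma A.1 gives the result. ∎

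### A.4 Lower Bounds in Theorem 5.3

Throughout this subsection $r=1$.

**Part (b).** Let $b=\lfloor q^{1/8}\rfloor$ and $K=\lceil\log_bT\rceil$. Then $K=\Theta(\Lambda)$ and $16\le K\le\log T$. Set
$$\epsilon=\min\{1,\max(\beta,1/K)\},\quad\ell=\lceil\pi/(2\epsilon)\rceil,\quad\theta=\pi/(2\ell),\quad\tau=\lceil\theta^{-2/3}\rceil .$$
We have $\epsilon/2\le\theta\le\epsilon$ and $\tau\le\ell\le\pi K$.

Every step below turns the state through the angle $\theta$ in a specified plane. We use a rotation if $\beta\ge1/K$, and a projection onto the next line otherwise. Over $2K\ell$ steps the norm stays above $\cos(1/K)^{2\pi K^2}\ge e^{-7}$.

An episode begins with *start* and descends to an unused leaf $w$ in $K\ell$ steps, as in Lemma A.1. It then makes $\lfloor K\ell/(2\tau)\rfloor$ excursions. Excursion $j$ turns from $e_w$ toward a new orthonormal vector $e_{w,j}$ for $\tau$ steps, and then turns back. Each excursion step has its own token, which acts on the planes of all leaves simultaneously. The total number of tokens is $O(bK^2)\le q$.

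Let $Ce_{w,j}=\frac1{10}\sigma(w,j)e_{w,j}$ with independent uniform signs, and let $C$ vanish on the tree. During an excursion, $f_t=\frac1{10}\sigma(w,j)a_te_{w,j}$ for deterministic $a_t\in[0,1]$. These satisfy
$$\Omega(1)\le\sum_ta_t^2\le2\tau^3\theta^2\le16 .$$
Given the signs, draw the labels $y_t=\pm e_{w,j}$ independently with mean $f_t$. Outside excursions, set $y_t=0$. The expected cumulative regret is then $\sum_t\mathbb E\|\hat y_t-f_t\|^2$.

The two values of $\sigma(w,j)$ give label distributions with KL divergence at most $3\sum_t(a_t/10)^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E\|\hat y_t-f_t\|^2\ge\|f_t\|^2/2$, and each excursion costs $\Omega(1)$.

An episode has length $O(\log^2T)\le T$, and excursions fill a constant fraction of it. The average regret is therefore $\Omega(1/\tau)=\Omega(\epsilon^{2/3})$. ∎

**Part (c).** Sufficiency follows from part (a). For $\beta>0$, choose $\theta=\pi/(2\ell)\le\beta$ with $\ell$ an integer. Use a path $e_0,\dots,e_T$, a start token, and two tokens that rotate its even and odd edges by $\theta$. Let $C$ be diagonal with independent random signs, and let $y_t=f_t$.

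Move along the path. Once every $\ell$ steps, the output contains an unseen sign with amplitude $\sin\theta$. Thus $\liminf_T\mathcal R_T\ge\sin^2\theta/\ell>0$. ∎

**Part (d).** We first simulate $g$ hyperplane projections in $\mathbb R^{L+1}$, with unit normals $\nu_1,\dots,\nu_g$, using two matrices. Fix an integer $\chi\ge2$ and set $\delta_i=\chi^{2(i-g-1)}$.

Since $\sum_i\delta_i\le1$, the Gram matrix of the vectors $\sqrt{\delta_i}\nu_i$ is at most $I$. Hence a larger space contains orthonormal vectors $\tilde\nu_i$ with $\Pi\tilde\nu_i=\sqrt{\delta_i}\nu_i$, where $\Pi$ projects onto $\mathbb R^{L+1}$. Put $Q=I-\sum_i\chi^{-4i}\tilde\nu_i\tilde\nu_i^\top$. On $\mathbb R^{L+1}$,
$$\Pi Q^{\chi^{4j}}\Pi=I-\sum_i\delta_i\omega_{ij}\nu_i\nu_i^\top,\qquad0\le\omega_{ij}\le\min(1,\chi^{4(j-i)}),\quad\omega_{jj}\ge\tfrac12 .$$
The terms with $i\ne j$ have total norm at most $3\delta_j/\chi^2$. Raise this contraction to the power $\chi/\delta_j$. The result is within $3/\chi+e^{-\chi/2}\le4/\chi$ of the $j$th projection, and it is a word in $\Pi,Q$ of length $\chi^{O(g)}$.

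Now let $K=\lceil\log_2T\rceil$, and let $M$ be the larger of $K^2$ and a large integer constant. Apply Lemma A.2 with $b=2$ and $L=1+\lceil\log_2M\rceil$. Simulate its projections with $\chi=48L^5M^2$. This gives a hop with
$$|\mathcal G|=4,\qquad\alpha\ge1-13L/M,\qquad\ell=e^{O(L^2)} .$$
Since $K\gamma=O(1)$ and $L=O(\log\log T)$, Lemma A.1 proves the claim with $19$ tokens. ∎

## B Analysis of the Main Theorems

### B.1 Estimation Error

**Lemma B.1.** *Run Algorithm 1 with $(qJ)^{k+1}\le T^{1/4}$ and $n=O(T^2)$. Suppose that $f_t=\Theta h_t+z_t+\xi_t$, where*

- *each column of $\Theta$ has norm at most $200^k$;*
- *$z_0=0$ and $\sum_t\|z_t-z_{t-1}\|^2\le15\eta^3T$;*
- *$\mathbb E\|\xi_t\|^2\le\epsilon_1^2\le1$ for every $t$.*

*Then $\mathbb E\,\mathrm{Reg}_T\le5\epsilon_1+17\eta+O(T^{-1/2})$.*

*Proof.* Put $V_t=I+\sum_{s\le t}g_sg_s^\top$. For real scalar labels, the cumulative regret of VAW against a weight vector $\theta$ is at most $\|\theta\|^2+\sum_ty_t^2g_t^\top V_t^{-1}g_t$. Moreover, $\sum_tg_t^\top V_t^{-1}g_t\le\log\det V_T$ [20, 21]. We sum over the real coordinates of the labels. The regret against any weight matrix is then at most its squared Frobenius norm plus $\log\det V_T$.

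The sequence $\Theta h_t+z_t$ is realized by a weight matrix of squared norm at most $N+15\eta T$. Its expected loss exceeds that of $f_t$ by at most $4\epsilon_1+\epsilon_1^2$ per round.

The log-determinant is at most the sum of those of its two diagonal blocks. Each feature in (3) is at most $(n+1)^{k+1}$, so the first block contributes $O(N\log^2T)$.

The second block contributes $\log\det\big(I+\eta^2(\min(s,t))_{s,t}\big)$. This matrix is the covariance of a random walk observed in unit noise. Its determinant is the product of the innovation variances $1+\pi_t$, where
$$\pi_1=\eta^2,\qquad\pi_{t+1}=\frac{\pi_t}{1+\pi_t}+\eta^2 .$$
Induction gives $\pi_t\le2\eta$, so this block contributes at most $2\eta T$. Finally, $N\le2T^{1/4}$. ∎

### B.2 Approximation Error and Theorem 5.1(a)

For $S\in\mathcal S(\beta,W)$, we have $\|B(a)\|\le1$ because $x_1=B(u_1)$. Also,
$$x_t=\sum_{s\le t}r^{t-s}A_{u_{s+1}\cdots u_t}B(u_s).$$
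Discard the lags above $n$ using (2), and apply Theorem 3.2 with $\delta=\epsilon/(2W)$. Give the feature indexed by the word $a_0w$ the coefficient $CM_wB(a_0)$. For a universal $c_0\ge1$, we obtain
$$\|f_t-\Theta h_t\|\le\epsilon\qquad\text{whenever}\qquad k\ge c_0k^\star\log(W/\epsilon). \tag{5}$$

Choose $k=\lfloor\frac14\log_qT\rfloor-1$, $\epsilon=We^{-k/(c_0k^\star)}$ and $\eta=0$. If $\epsilon>1/2$, predict zero. Otherwise $W\le k^2$ and $n=O(k^3)$, so Lemma B.1 applies. In both cases the average regret is $O(\epsilon+T^{-1/2})$, which is the claimed bound. ∎

### B.3 Unbounded Memory

**Lemma B.2 (Slow Remainder).** *Let $S\in\mathcal S(\beta,\infty)$ and $2\le W<\infty$. Replace each $A(a)$ by $rA(a)$, and call the resulting states $x'_t$. The new system lies in $\mathcal S(\beta,W)$, and $z_t=x_t-x'_t$ satisfies*
$$\sum_{t\le T}\|z_t-z_{t-1}\|^2\le15(\beta^2+1/W)\,T .$$

*Proof.* By summation by parts, $x'_t$ is a convex combination of the states that $S$ reaches on the suffixes of $u_1\cdots u_t$. Hence $\|x'_t\|\le1$.

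Put $w_t=x_{t-1}-rx'_{t-1}$ and $P=P(u_t)$. Then $z_t=e^{iH(u_t)}Pw_t$. Both $w_t$ and $z_{t-1}$ have norm at most $2$, and $\|w_t-z_{t-1}\|\le1/W$. Since $(I-P)^2\preceq I-P^2$,
$$\|w_t-Pw_t\|^2\le\|w_t\|^2-\|z_t\|^2\le\|z_{t-1}\|^2-\|z_t\|^2+4/W .$$
These terms sum to at most $4T/W$. The lemma follows by squaring and summing
$$\|z_t-z_{t-1}\|\le2\beta+\|w_t-Pw_t\|+1/W . \qquad∎$$

*Proof of Theorem 5.3(a).* Put $\epsilon=\beta+48c_0\log\Lambda/\Lambda$. If $\epsilon>1/2$, predict zero. Otherwise $\Lambda\ge16$, and we choose
$$W=\epsilon^{-2},\qquad k=\lfloor\Lambda/4\rfloor-1,\qquad\eta=(\beta^2+1/W)^{1/3}.$$
Then $k^\star\le2/\epsilon$ and $1/\epsilon\le\Lambda$, so $c_0k^\star\log(W/\epsilon)\le\Lambda/8\le k$. Apply (5) to the damped system, and apply Lemma B.1 with remainder $Cz_t$. The average regret is $O(\epsilon^{2/3})$. ∎

### B.4 Recurrent Inputs

Let $\beta=0$ and let the inputs be $m$-recurrent. Counting the distinct tokens in a block shows that $q\le2m$. Define
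$$D(a)=I-P(a),\qquad\kappa=\frac1{500m^2},\qquad R=\frac\kappa q\sum_aD(a),\qquad\delta=\frac\kappa{12q}.$$
We interpolate between a time-invariant system, at $\lambda=0$, and the true system, at $\lambda=1$:
$$P(a;\lambda)=I-\lambda D(a)-(1-\lambda)R .$$

**Lemma B.3 (Stability on a Disk).** *Let $\mathcal D=\{\lambda:|\lambda-\frac35|\le\frac35+\delta\}$. For $\lambda\in\mathcal D$, $t\ge s$, and any bounded $\mathcal F_s$-measurable vector $x$,*
$$\mathbb E\|P(u_t;\lambda)\cdots P(u_{s+1};\lambda)x\|^2\le2\,\mathbb E\|x\|^2 .$$

*Proof.* Consider one step $x^+=P(a;\lambda)x$. Put $d=\langle x,D(a)x\rangle$ and $\rho=\langle x,Rx\rangle$. On $\mathcal D$ we have
$$|\lambda|\le\tfrac54,\qquad|1-\lambda|\le1+\delta,\qquad2\operatorname{Re}\lambda\ge\tfrac53|\lambda|^2-3\delta .$$
Since $D(a)^2\preceq D(a)$ and $R^2\preceq\kappa R$,
$$\|x^+-x\|^2\le\tfrac43|\lambda|^2d+5\kappa\rho\le3d+5\kappa\rho .$$
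Also $D(a)\preceq qR/\kappa$, which gives $3\delta d\le\rho/4$. Expanding the square now yields
$$\|x\|^2-\|x^+\|^2\ge\tfrac13|\lambda|^2d+\big(\tfrac32-2\operatorname{Re}\lambda\big)\rho .$$
If $\operatorname{Re}\lambda\le3/4$, every step is a contraction and the lemma follows. Otherwise,
$$\|x\|^2-\|x^+\|^2\ge\tfrac3{16}d-\rho. \tag{6}$$

Take a block of $m$ steps starting from $x$, and condition on the past. Let $\mathsf D$ and $\mathsf P$ be the sums of $d$ and $\rho$ over the block. Every state in the block is within squared distance $V=m(3\mathsf D+5\kappa\mathsf P)$ of $x$.

If token $a$ occurs in the block, then $\langle x,D(a)x\rangle\le2\mathsf D+2V$. By recurrence, $\langle x,D(a)x\rangle\le4\mathbb E(\mathsf D+V)$ for every $a$. Each value of $\rho$ in the block is at most $2\langle x,Rx\rangle+2\kappa V$. Therefore
$$\mathbb E\mathsf P\le m\kappa\,(8\mathbb E\mathsf D+10\mathbb EV)\le38m^2\kappa\,\mathbb E\mathsf D+50m^2\kappa^2\,\mathbb E\mathsf P .$$
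This gives $\mathbb E\mathsf P\le0.08\,\mathbb E\mathsf D$. By (6), a full block does not increase the expected squared norm. A final partial block increases it by a factor of at most $(1+\kappa)^m\le2$. ∎

*Proof of Theorem 5.4.* For a large constant $c_1$, choose
$$k=\Big\lfloor\frac{\log T}{c_1\log(q\log T)}\Big\rfloor,\qquad\epsilon=e^{-k\delta/30},\qquad W=\epsilon^{-3},\qquad\eta=\epsilon .$$
If $\epsilon>\delta/7$, predict zero. Otherwise $1\le k\le\log T$, $W\le T$ and $n=O(T\log T)$. Define
$$X_t(\lambda)=\sum_{s=\max(1,t-n)}^tr^{t-s}P(u_t;\lambda)\cdots P(u_{s+1};\lambda)B(u_s).$$
By (2), $X_t(1)$ is within $\epsilon/2$ of the damped state $x'_t$. By Lemma B.3, $\|X_t(\lambda)\|_{L^2}\le2W$ on $\mathcal D$.

**1. Reducing the order.** Let $\psi$ be a Möbius map from the unit disk onto $\mathcal D$ with $\psi(0)=0$ and $\psi(\zeta_1)=1$, where $\zeta_1>0$. With $a=3/(3+5\delta)$ and $a'=2/(3+5\delta)$, we have
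$$1-\zeta_1=\frac{(1-a)(1-a')}{1+aa'}\ge\frac\delta6 .$$
Truncate the Taylor series of $X_t\circ\psi$ at degree $k$ and evaluate it at $\zeta_1$. Cauchy's estimate bounds the $L^2$ error by $12We^{-k\delta/6}/\delta=12\epsilon^2/\delta$.

Since $\psi(0)=0$ and $|\psi|\le2$, the result has the form $\sum_{l\le k}b_l[\lambda^l]X_t$. The scalars $b_l$ are deterministic, do not depend on $t$, and satisfy $|b_l|\le(k+1)2^l$.

Put $Q=I-R$ and $E(a)=R-D(a)$. Both have norm at most $1$. With the summation range of (3) and $\tau_i=s_{i+1}-s_i-1$,
$$[\lambda^l]X_t=\sum_{s_0<\dots<s_l}r^{t-s_0}Q^{\tau_l}E(u_{s_l})\cdots Q^{\tau_1}E(u_{s_1})Q^{\tau_0}B(u_{s_0}). \tag{7}$$

**2. Filtering the gaps.** We use an explicit bank in place of the Hankel eigenvectors of [2]. Its filters are $\mathbf 1[\tau=0]$ and
$$\phi_{i,j}(\tau)=\mathbf 1[2^i\le\tau<2^{i+1}]\,\big(1-\tau/2^{i+1}\big)^j,\qquad0\le i\le\log_2n,\quad0\le j<j_0 .$$
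For $z\in(0,1]$ and $\tau$ in the $i$th interval, set $\theta=-2^{i+1}\log z$. Then
$$z^\tau=\sum_{j\ge0}e^{-\theta}\frac{\theta^j}{j!}\big(1-\tau/2^{i+1}\big)^j .$$
The terms with $j\ge j_0$ sum to at most $2^{-j_0}$. By the spectral theorem, $Q^\tau$ is therefore within $2^{-j_0}$ of a linear combination of the filters. The combination and each of its matrix coefficients have norm at most $1$.

Substitute these combinations in (7). The total error in $\sum_lb_l[\lambda^l]X_t$ is at most
$$(k+1)^2\,2^{k+1}(n+1)^{k+1}\,2^{-j_0}.$$
This is at most $\epsilon/2$ for some $j_0=O(\log^2T)$. Thus $J=O(\log^3T)$, and $(qJ)^{k+1}\le T^{1/4}$ once $c_1$ is large enough.

**3. Combining the errors.** We have approximated $Cx'_t$ by $\Theta h_t$ with $L^2$ error at most $\epsilon+12\epsilon^2/\delta\le7\epsilon/\delta\le1$. The columns of $\Theta$ have norm at most $(k+1)2^k\le200^k$. Lemmas B.1 and B.2 give expected average regret $O(\epsilon/\delta+T^{-1/2})$. This bound also covers the case where we predict zero. Since $1/\delta\le12000m^3$, the theorem follows. ∎

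## C Proof of Theorem 3.2

We use the following result, obtained by symmetrizing and normalizing the low-error polynomial for OR.

**Lemma C.1 (Buhrman, Cleve, de Wolf and Zalka [13]).** *For $n\ge1$ and $\xi\in(0,1/4]$, there is a real polynomial $p$ of degree at most $\min\{n,O(\sqrt{n\log(1/\xi)})\}$ with $p(0)=1$ and $|p(j)|\le\xi$ for $j=1,\dots,n$.*

Define
$$A(a;z,\mu)=e^{i\mu H(a)}\big(P(a)+z(I-P(a))\big).$$
For $|z|\le1$, the second factor is a contraction by the spectral theorem. For a word $v$ of length at most $n$, write the ordered product of these matrices as
$$F_v(z,\mu)=\sum_{j=0}^nF_{v,j}(\mu)z^j .$$
Cauchy's estimate gives $\|F_{v,j}(\mu)\|\le e^{\beta n|\operatorname{Im}\mu|}$. The matrix to be approximated is $A_v=F_{v,0}(1)$.

**The radial component.** Take $p$ from Lemma C.1 with $\xi=\delta/(2n)$, and let $k_1$ be its degree. Put $G_v(\mu)=\sum_jp(j)F_{v,j}(\mu)$. Then
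$$\|G_v(1)-A_v\|\le\delta/2,\qquad\|G_v(\mu)\|\le2e^{\beta n|\mu|}.$$
Newton's formula gives $p(j)=\sum_{l\le k_1}p_l\binom jl$. We have $|p_l|\le2^l$, because $|p|\le1$ on $\{0,\dots,n\}$ and $k_1\le n$. Expanding $z^j$ around $1$ shows that
$$G_v(\mu)=\sum_{l\le k_1}p_l\,[(z-1)^l]F_v(z,\mu).$$

**The angular component.** Let $k_2=\lceil3\beta n+\log_2(4/\delta)\rceil$. By Cauchy's estimate on $|\mu|=2$, truncating the Taylor series of $G_v$ at degree $k_2$ changes its value at $1$ by at most $2e^{2\beta n}2^{-k_2}\le\delta/2$. Thus the linear functional
$$\mathcal L=\sum_{l\le k_1}\ \sum_{l'\le k_2}p_l\,[(z-1)^l\mu^{l'}]$$
satisfies $\|\mathcal LF_v-A_v\|\le\delta$. It does not depend on $v$.

**Expansion in subsequences.** Write $A(a;z,\mu)=I+E(a;z,\mu)$, so that $E(a;1,0)=0$. Multiplying out gives
$$F_v=\sum_w\binom vwE_w,\qquad E_w=E(w_{|w|})\cdots E(w_1).$$
The function $E_w$ vanishes to order at least $|w|$ at $(z,\mu)=(1,0)$. Hence $M_w:=\mathcal LE_w$ is zero for $|w|>k:=k_1+k_2$, which gives the required expansion.

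Finally, on $|z-1|=|\mu|=1$ we have $\|E(a;z,\mu)\|\le2e^\pi+1<48$. Cauchy's estimate gives
$$\|M_w\|\le(k_2+1)\,2^{k_1+1}\,48^k\le200^k . \qquad∎$$
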